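# Logarithmic Regret Does Not Compose in Gated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balduzzi's gated games model backpropagation as a game whose players are the units of a network. Each unit can achieve logarithmic regret given the play of the others. We ask whether the units can jointly achieve logarithmic regret against the best weights for their layer. They cannot, even under the square loss, where a centralized learner can. With two units of one weight each, every rule that uses only a unit's own input and the backpropagated error has joint regret $\Omega(\sqrt T)$ against an adaptive environment. Gradient descent is therefore optimal. With three gated units, randomized rules have joint regret $\tilde\Omega(T^{2/5})$ even on data fixed in advance. The bounds allow unlimited memory, shared randomness, and deliberate signalling through the error. We also determine the value of $K$ meetings at which the units pool their data. Up to logarithms, the optimal regret is $\min\{\sqrt T,T/K\}$ against adaptive environments, and $(T/K)^{2/3}$ against oblivious ones when $K\ge T^{2/5}$.

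## 1 Introduction

Most neural networks are trained by rules that act separately on separate groups of weights. Gradient descent, diagonal AdaGrad and Adam are examples. The groups coordinate only through the backpropagated error.

Balduzzi [1] built an analysis on this division of labor. Each unit of a rectifier network is an online learner, and its *gated-regret* compares it with its best fixed weights, holding fixed the gates and the play of the other units. Gradient descent has cumulative gated-regret $O(\sqrt T)$. NProp, which runs Online Newton Step [2] inside each unit, has gated-regret $O(\log T)$. The broader proposal of [1] is that guarantees for units translate into guarantees for networks.

This paper finds the limit of that proposal. We take a favorable case: one trainable layer whose loss is jointly convex and exp-concave. We show that ***no unit-wise rule improves on the worst-case regret of gradient descent for the layer as a whole***.

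### 1.1 Questions about local learning

**Q1. Composition.** Can some replacement for NProp achieve logarithmic regret against the best *joint* weights?

**Q2. Communication.** If not, how often must the units take a global step?

**Q3. Randomization.** For a centralized learner, the minimax regret under the square loss is logarithmic whether or not the environment reacts to the learner. Does the distinction matter for units?

### 1.2 Outline

#### 1.2.1 The error as a channel

Our hard instances have nearly collinear inputs. The loss is then sharply curved along each unit's own axis and almost flat along one joint direction. Progress requires the units to move together.

The difficulty is that units can communicate. One unit can perturb its weight, and the others can read the perturbation from the error. Such a message costs a constant amount of loss per bit, so a logarithmic number of bits is affordable. Units can also choose perturbations that cancel unless something unusual happens, which would give them a free alarm. A lower bound must rule out all such schemes.

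#### 1.2.2 Summary of contribution

A *meeting* is a moment at which the units pool everything they have seen. Ordinary backpropagation has $K=0$ meetings.

**C1. NProp has linear joint regret** (Proposition 2), although each of its units has logarithmic gated-regret.

**C2. Theorem 1: against adaptive environments, every local rule has joint regret $\Omega(\min\{\sqrt T,T/K\})$.** This is tight up to a constant for $K\le\sqrt T$, and up to a logarithm beyond. The first $\sqrt T$ meetings do not improve the rate.

**C3. Theorem 2: against oblivious environments, every local rule has joint regret $\tilde\Omega(\min\{T^{2/5},(T/K)^{2/3}\})$.** The proof uses gates to ensure that no error is seen by all the units.

**C4. Theorem 3: randomly timed meetings achieve $\tilde O((T/K)^{2/3})$ against oblivious environments.** Consequently, if a meeting costs one unit of loss, the minimax exponents are exactly $1/2$ for adaptive environments and $2/5$ for oblivious ones (Corollary 1).

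#### 1.2.3 Caveat

One regime is not settled. For oblivious environments and $K<T^{2/5}$, our bounds are $T^{2/5}$ from below and $\min\{\sqrt T,(T/K)^{2/3}\}$ from above, up to logarithms. The lower bounds use units with different inputs, and they do not cover i.i.d. data. We treat the size of the layer as a constant.

### 1.3 Related work

Follow-up work to [1] analyzes rectifier networks through regret on their Taylor approximations [3]. Veness *et al.* [4] observe that gated-regret does not certify the quality of a solution, and they design an architecture in which each neuron has its own loss. Neither work gives a lower bound for general unit-wise rules.

The closest lower bound is due to Chen *et al.* [5]. They show that the minimax regret for Lipschitz convex losses is $\Theta(T/\sqrt K)$ when the learner may change its action $K$ times. Theorem 1 borrows their threshold adversary and its stopping rule. Our learners may move on every round, receive gradients, exploit curvature and signal to each other. The new ingredients are hidden signs and an inequality that charges information to regret.

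In distributed online optimization [6], [7], each agent typically chooses a full parameter vector. The lower bound for decentralized exp-concave losses in [7] is logarithmic in $T$. Shamir [8] proves regret lower bounds when feedback is limited to a few bits, whereas our feedback is real-valued and unrestricted. Signalling through costly actions goes back to Witsenhausen [9]. We know of no earlier polynomial lower bound for unit-wise learning with the square loss in fixed dimension.

Theorem 3 uses randomized multilevel estimation [10] and sums of parameter-free learners [11]–[14].

## 2 Warmup: A Single Gated Layer

### 2.1 Local rules

There are $N$ units. Unit $j$ chooses weights from the ball $\mathcal H_j\subset\mathbb R^{d_j}$ of radius 2. Let $\mathcal H=\prod_j\mathcal H_j$ and $\mathcal U=\frac12\mathcal H$. Constants in $O(\cdot)$ depend only on $N$ and the $d_j$. We set $\operatorname{sign}(0)=1$.

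> **Setting 1: Gated Layer.** For rounds $t=0,\dots,T-1$:
> 1. Any unit may call a *meeting*, at which all units learn the full history of the earlier rounds.
> 2. Each unit picks $w_j^t\in\mathcal H_j$.
> 3. The environment picks the active units, inputs with $\|x_j^t\|\le1$, and a label with $|y^t|\le1$. Inactive units have $x_j^t=0$.
> 4. The output is $f^t=\langle w^t,x^t\rangle$, the loss function is $\ell_t(w)=\frac12(\langle w,x^t\rangle-y^t)^2$, and the error is $\delta^t=f^t-y^t$.
> 5. An active unit observes $(x_j^t,\delta^t)$. An inactive unit observes only that it is inactive.

**Definition 1 (local rules and joint regret).** In a **local rule**, each unit's weights and calls are measurable functions of $T$, $t$, a shared random seed, and what the unit has observed. The rule has **budget** $K$ if the expected number of meetings is at most $K$ in every environment under consideration. Its **joint regret** is
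$$R_T=\sum_t\ell_t(w^t)-\min_{u\in\mathcal U}\sum_t\ell_t(u).$$
An **adaptive** environment sees $w^0,\dots,w^t$ before step 3, as is usual in online convex optimization. An **oblivious** environment fixes all gates, inputs and labels in advance.

The setting is more generous than the gated forecaster of [1]. Inactive units may update, and the comparator lies in a smaller set than the weights. Our lower bounds therefore also hold without these allowances.

**Remark 1 (rectifiers).** Setting 1 is realized by a rectifier network. Give unit $j$ an extra input $g_j\in\{\pm1\}$ with frozen weight 3, so that it outputs $\max(0,\langle w_j,x_j\rangle+3g_j)$. It is active exactly when $g_j=1$. A frozen linear output unit adds these values and subtracts $\frac32\sum_j(1+g_j)$. The gates do not depend on $w\in\mathcal H$, so $\ell_t$ is the true loss of the network.

### 2.2 Gradient descent and NProp

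**Proposition 1 (gradient descent composes).** *Unit-wise online gradient descent has $R_T=O(\sqrt T)$ with no meetings.*

*Proof.* Convexity gives $\ell_t(w^t)-\ell_t(u)\le\sum_j\langle\delta^tx_j^t,w_j^t-u_j\rangle$. For each $j$, the sum over $t$ is a regret for bounded linear losses, which is $O(\sqrt T)$ by [15]. ∎

For a unit with one weight, NProp starts from some $A>0$. It updates $A\leftarrow A+(\delta x)^2$ and then $w\leftarrow\operatorname{Proj}(w-\delta x/(\beta A))$, where $\beta\in(0,1]$ is a constant.

**Proposition 2 (NProp does not compose).** *For two units with one weight each and even $T$, there is a sequence on which NProp has $R_T\ge\beta T/16$.*

*Proof.* For $T/2$ rounds take $x=(1,1)$ and $y=-\operatorname{sign}(f)$. Then $|\delta|\ge1$, so both units end with $A\ge T/2$, and both comparators $\pm(1,-1)$ do at least as well as NProp.

Now fix $y\in\{\pm1\}$ with $y(w_1-w_2)\le0$, and take $x=(\epsilon,-\epsilon)$ with $\epsilon=\beta/4$. Since $|\delta|\le2$, each weight moves by at most $2\epsilon/\beta=\frac12$ over the remaining rounds. Hence $yf\le\epsilon$ throughout. Against $u=y(1,-1)$, each round contributes at least $\frac12(1-\epsilon)^2-\frac12(1-2\epsilon)^2\ge\epsilon/2$. ∎

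### 2.3 Periodic meetings

Fix an integer $m\ge1$ and define
$$V_t(u)=\tfrac m2\|u\|^2+\sum_{\tau<t}\ell_\tau(u),\qquad z_t=\arg\min_{\mathcal U}V_t,\qquad A_t=\nabla^2V_t.$$
For an interval $I=[a,b)$, put
$$L_I=\sum_{t\in I}\ell_t,\qquad X_I=A_b-A_a,\qquad\Delta_I=z_b-z_a,\qquad e_I=\|\Delta_I\|_{A_a}^2.$$
Let $L^*=\min_{\mathcal U}\sum_t\ell_t$. The **cells** are the consecutive intervals of length $m$, the last possibly shorter. Note that $z_0=0$ and $\log(\det A_T/\det A_0)=O(\log T)$.

The next lemma is the standard analysis of follow-the-leader [2], applied to intervals.

**Lemma 1 (leaders).**
1. *For every partition of $[0,T)$ into intervals $I=[a,b)$,* $\ \sum_IL_I(z_b)\le L^*+\frac{mN}2-\frac12\sum_Ie_I$.
2. *For cells $I=[a,b)$, the gaps $g_I=L_I(z_a)-L_I(z_b)$ are nonnegative and sum to $O(m\log T)$.*

*Proof.* Optimality of $z_a$ gives $V_a(z_b)-V_a(z_a)\ge e_I/2$. Thus $V_b(z_b)-V_a(z_a)\ge L_I(z_b)+e_I/2$. Sum over $I$ and use $V_T(z_T)\le L^*+mN/2$ to obtain part 1.

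Similarly, $g_I\ge V_b(z_a)-V_b(z_b)\ge\frac12\|\Delta_I\|_{A_b}^2$. Convexity and Cauchy–Schwarz give
$$g_I\le(N+1)\sqrt m\,\|\Delta_I\|_{X_I}\le(N+1)\sqrt{2m\operatorname{tr}(A_b^{-1}X_I)\,g_I}.$$
Finally, $\operatorname{tr}(A_b^{-1}X_I)\le\log(\det A_b/\det A_a)$, which telescopes. ∎

**Proposition 3 (periodic meetings).** *For $1\le K\le T$, a deterministic rule with budget $K$ has $R_T=O((T/K)\log T)$.*

*Proof.* Take $m=\lceil T/K\rceil$. Meet at the start of every cell $[a,b)$ except the first, and play $z_a$ throughout the cell. Apply Lemma 1. ∎

## 3 Adaptive Environments

The better of Propositions 1 and 3 is optimal, up to the logarithm in the latter. The hard instance is linear regression in one variable. One unit holds the slope and the other holds the intercept.

**Theorem 1 (adaptive lower bound).** *Let $N=2$, $d_1=d_2=1$ and $T\ge2$, and let $K\le T/8$ be a nonnegative integer. For every local rule with budget $K$, there is an adaptive environment in which*
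$$\mathbb E R_T\ge2^{-24}\min\{\sqrt T,\,T/K\}.$$

The environment hides one random sign in each block of rounds. Half of these signs hurt the learner unless the intercept finds them out, and finding them out costs regret.

*Proof.* Set
$$n=\max\{\lceil\sqrt T\rceil,8K\},\quad m=\lfloor T/n\rfloor,\quad c_0=2^{-13},\quad\sigma=c_0/\sqrt n,\quad D=\sigma m,\quad L=c_0m.$$
Then $1\le m\le n$ and $D^2/L=L/n$. Use $n$ blocks of $m$ rounds, with both units active. In leftover rounds no unit is active.

*The environment.* Draw independent uniform signs $s_1,\dots,s_n$. Each round has a number $\gamma_t$. In block $b$, let $S$ be the sum of the $\gamma_t$ over earlier blocks. If $|S|\ge L$, the environment has *stopped* and sets $\gamma_t=0$. Otherwise,
$$\gamma_t=\sigma\operatorname{sign}\Big(-w_2^t+\frac SL+\frac{Ds_b}{4L}\Big).$$
Let $h_t=w_1^t+w_2^t\in[-4,4]$. Draw $\epsilon_t\in\{\pm1\}$ with conditional mean $h_t/4$, and set
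$$x_1^t=\tfrac1{16}+\gamma_t\epsilon_t,\qquad x_2^t=\tfrac1{16},\qquad y^t=f^t-\tfrac12\epsilon_t.$$
These values are legal because $|f^t|\le3/8$. Since $\delta^t=\epsilon_t/2$, unit 2 observes only the $\epsilon_t$ between meetings.

*Step 1: information costs regret.* Let $u=(v,-v)$ with $|v|\le1$. Put $\zeta=\langle x^t,w^t-u\rangle=h_t/16+\gamma_t\epsilon_t(w_1^t-v)$. Then
$$\ell_t(w^t)-\ell_t(u)=\delta^t\zeta-\tfrac12\zeta^2\ge\frac{\epsilon_th_t}{32}-\frac{h_t^2}{256}+\frac{\gamma_t(h_t-w_2^t-v)}2-9\sigma^2.$$
We have $\gamma_th_t/2\ge-h_t^2/512-32\sigma^2$ and $\mathbb E[\epsilon_th_t]=\mathbb E[h_t^2]/4$. Sum over $t$ and choose $v=-\operatorname{sign}(\sum_t\gamma_t)$. Since $\sigma^2nm=c_0L$,
$$\mathbb ER_T\ge\frac1{512}\,\mathbb E\sum_th_t^2+\frac12\,\mathbb EZ-41c_0L,\qquad Z:=\Big|\sum_t\gamma_t\Big|-\sum_t\gamma_tw_2^t.\tag{1}$$

Let $P$ be the joint law of the seed, the $s_b$ and the $\epsilon_t$. Let $Q$ be the law under which the $\epsilon_t$ are instead uniform and independent of everything else. A sign with mean $\mu$ has divergence at most $\mu^2$ from a uniform sign. By the chain rule,
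$$\mathrm{KL}:=\mathrm{KL}(P\|Q)\le\frac1{16}\,\mathbb E\sum_th_t^2.\tag{2}$$

*Step 2: many blocks are favorable.* The seed, the sequence $(\epsilon_t)$ and $s_1,\dots,s_{b-1}$ determine the history before block $b$. They also determine the weights $\hat w^t$ that unit 2 would play in block $b$ if it contained no meeting. Call the block *favorable* if $s_b$ is the maximizer, with ties broken towards $+1$, of
$$s\mapsto\sum_{t\in\text{block }b}\Big|-\hat w^t+\frac SL+\frac{Ds}{4L}\Big|,\qquad s\in\{\pm1\}.$$
By the triangle inequality, the maximum is at least $mD/(4L)$.

Under $Q$, the number $F$ of favorable blocks is $\mathrm{Binomial}(n,\frac12)$. The variational formula for divergence gives
$$-\mathbb E_PF\le\mathrm{KL}+\log\mathbb E_Qe^{-F}\le\mathrm{KL}-3n/8.$$
Let $G$ count the favorable blocks without a meeting, and let $k$ be the expected number of meetings. Then
$$\mathbb EG\ge3n/8-\mathrm{KL}-k.\tag{3}$$

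*Step 3: favorable blocks raise $Z$.* Consider a block before the environment stops, and let $\Delta$ be the sum of its $\gamma_t$. Summing over the block,
$$-\sum_t\gamma_tw_2^t+\frac{(S+\Delta)^2-S^2}{2L}=\sigma\sum_t\Big|-w_2^t+\frac SL+\frac{Ds_b}{4L}\Big|+\Big(\frac{\Delta^2}{2L}-\frac{Ds_b\Delta}{4L}\Big).$$
The bracket is at least $-D^2/(32L)=-L/(32n)$. In a block counted by $G$, the first term on the right is at least $L/(4n)$.

Let $S_*$ be the sum of all the $\gamma_t$, so that $|S_*|\le L+D\le2L$. Then $Z$ is the sum of the left-hand sides plus $|S_*|-S_*^2/(2L)$. This last quantity is nonnegative. If the environment stops, then $|S_*|\ge L$, and it is at least $L/2-D^2/(2L)\ge L/4\ge LG/(4n)$. In both cases,
$$Z\ge L\Big(\frac G{4n}-\frac1{32}\Big).\tag{4}$$

Combine (1)–(4). The coefficient of $\mathrm{KL}$ is $\frac1{32}-\frac L{8n}\ge0$, and $41c_0\le\frac1{128}$. Therefore
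$$\mathbb ER_T\ge\frac{3L}{128}-\frac L{8n}\,k.\tag{5}$$
Since $k\le n/8$, this is at least $2^{-20}m$. Finally, $m\ge\frac1{16}\min\{\sqrt T,T/K\}$. ∎

**Remark 2 (one uninformed weight suffices).** The proof is unchanged if unit 1 sees the full history on every round. The obstruction is a single bias trained from the errors alone. For a deterministic rule, some realization of the environment is a fixed sequence on which the bound holds.

## 4 Oblivious Environments

The environment of Theorem 1 reacts to the current weights. On a fixed sequence, the units can instead meet at unpredictable times and bet heavily on what they find. This lowers the regret, but it remains polynomial.

### 4.1 Gates prevent agreement

**Theorem 2 (oblivious lower bound).** *There is a constant $c>0$ such that the following holds for all large $T$. Let $N=3$, $d_j=1$ and $\bar K=\max\{K,T^{2/5}\}$. For every local rule with budget $K$, there is a fixed sequence on which*
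$$\mathbb ER_T\ge\frac{c\,(T/\bar K)^{2/3}}{\log^3T}-1.$$

Here is the intuition, ignoring logarithms. Among $T/m$ blocks of length $m$, about $m$ contain a faint *burst* that shifts the cumulative gradient by $\pm\sqrt m$. The comparator gains about $m$ from the bursts. Inspecting a block costs a constant and gains $m^{5/2}/T$ on average. Inspection is therefore unprofitable up to $m\approx T^{2/5}$. Lemma 3 shows that there is no cheaper way to inspect.

**The data.** Given $m$, set
$$\nu^2=\frac1{200\log T},\qquad r=\frac1{40\log T},\qquad\sigma=\frac r{8\sqrt m},\qquad n=\lfloor T/m\rfloor,\qquad q=\frac mn.$$
Each of the $n$ blocks independently draws $s\in\{-1,0,1\}$, with $\Pr(s=1)=\Pr(s=-1)=q/2$. Each round independently draws $i_t$ uniformly from $\mathbb Z_3$, and independent $a_t,\zeta_t\sim\mathcal N(0,\nu^2)$. Units $i_t$ and $i_t+1$ are active, with
$$x_{i_t}^t=a_t+\sigma s,\qquad x_{i_t+1}^t=-a_t+\sigma s,\qquad y^t=\tfrac12+\zeta_t.$$
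In leftover rounds no unit is active. With probability at least $1-T^{-4}$, all $|a_t|$ and $|\zeta_t|$ are at most $\frac14$, and then the data are legal. We extend the rule arbitrarily to illegal observations and discard them at the end.

**Lemma 2 (small Gaussian shifts).** *Let $P$ and $Q$ be laws of a finite sequence of random variables. Suppose their conditional distributions agree except at steps where both are Gaussian with variance $\nu^2$. Suppose the means there differ by $\mu_t$, a function of the earlier variables, with $\sum_t\mu_t^2\le r^2$ always. Then $\mathbb E_P\varphi\le3\,\mathbb E_Q\varphi+T^{-4}$ for every $\varphi$ with values in $[0,1]$.*

*Proof.* We have $\log\frac{dP}{dQ}=Y+\sum_t\mu_t^2/(2\nu^2)$. Under $P$, $Y$ is a sum of conditionally centered Gaussians with total conditional variance at most $r^2/\nu^2=1/(8\log T)$. So $P(Y>1)\le T^{-4}$. When $Y\le1$, the likelihood ratio is at most 3. ∎

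Fix the seed and the history before a block. Let $P_s$ be the law of the block given $s$. Let $W_j\in[-2,2]^m$ list the weights that unit $j$ plays in the block. Define the **disagreement**
$$\mathcal E=\sum_{i\in\mathbb Z_3}\|W_i-W_{i+1}\|^2.$$

**Lemma 3 (units that agree cannot react).** *Let $\epsilon=\mathbb E_{P_0}\mathcal E+P_0(\text{the block contains a meeting})+T^{-4}$. There is a fixed vector $\bar W\in[-2,2]^m$ such that, for both $s=\pm1$,*
$$P_s\Big(\max_j\|W_j-\bar W\|>r/2\Big)\le C\epsilon/r^2,$$
*where $C$ is an absolute constant.*

*Proof.* Let $\varphi=\min\{1,\ \mathcal E/r^2+\mathbf 1[\text{some unit calls a meeting}]\}$. For a vector $\bar W$ chosen below, let $B_j$ be the event that $\|W_j-\bar W\|>r/2$ or unit $j$ calls a meeting. Let $B=\bigcup_jB_j$. We will bound $P_s(B)$.

Neither $\varphi$ nor $B$ depends on what happens after the first call. We may therefore ignore all calls and let the units continue without meeting. Then $W_j$ and $B_j$ are functions of unit $j$'s own observations in the block.

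*Step 1: removing the channel.* Describe the block by the sequence $(i_t,a_t,\delta^t)$. Under $P_s$, the error $\delta^t$ is conditionally $\mathcal N(f^t-\frac12,\nu^2)$, where
$$f^t=a_t(w_{i_t}^t-w_{i_t+1}^t)+\sigma s\,(w_{i_t}^t+w_{i_t+1}^t).$$
Let $Q_s$ be the law with independent errors $\delta^t\sim\mathcal N(-\frac12,\nu^2)$. Let $P_s'$ follow $P_s$ until the first $t$ with $\sum_{\tau\le t}(f^\tau)^2>r^2$, and follow $Q_s$ from the draw of $\delta^t$ onwards. Lemma 2 applies to $P_s'$ and $Q_s$ in both directions.

Couple $P_s$ and $P_s'$ so that they agree until the switch. If all $|a_t|\le\frac14$, then
$$\sum_{\tau\le t}(f^\tau)^2\le\tfrac18\mathcal E_{\le t}+32\sigma^2m=\tfrac18\mathcal E_{\le t}+\tfrac12r^2,$$
where $\mathcal E_{\le t}$ is the disagreement up to round $t$. A switch then forces $\mathcal E>4r^2$ in both runs. This implies $\varphi=1$. It also implies $B$, because $\mathcal E\le3r^2$ outside $B$. So passing between $P_s$ and $P_s'$ changes $\mathbb E\varphi$ and the probability of $B$ by at most $T^{-4}$. Hence
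$$\mathbb E_{Q_0}\varphi=O(\epsilon/r^2),\qquad P_s(B)\le3Q_s(B)+2T^{-4}.\tag{6}$$

*Step 2: agreement forces constancy.* Under $Q_0$ the rounds are i.i.d. We claim that, in one round, the observations of units 1 and 2 have maximal correlation at most $\frac12$.

A centered function of unit $j$'s observation equals some $-2\alpha_j$ when the unit is inactive. When the unit is active it equals $\alpha_j+\psi_j(x_j,\delta)$, with $\psi_j$ centered. Its variance is $2\alpha_j^2+\frac23\|\psi_j\|_2^2$. The covariance of two such functions is at most $|\alpha_1\alpha_2|+\frac13\|\psi_1\|_2\|\psi_2\|_2$ in absolute value. Cauchy–Schwarz proves the claim.

Witsenhausen [16] showed that an i.i.d. sequence of pairs has the same maximal correlation as a single pair. Thus square-integrable functions $F_1,F_2$ of the two units' respective observation sequences satisfy
$$\mathbb E\|F_1-F_2\|^2\ge\tfrac12\,\mathbb E\|F_1-\mathbb EF_1\|^2.\tag{7}$$
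This holds for real functions, and so for Hilbert-valued functions by summing over coordinates.

Consider the metric $\rho(u,v)=\min\{1,\|u-v\|/r\}$. Let $\Psi$ be the feature map of the Gaussian kernel $\exp(-\|u-v\|^2/r^2)$. Then $\rho^2\le\|\Psi(u)-\Psi(v)\|^2\le2\rho^2$, and $\rho(W_i,W_j)^2\le\varphi$. Apply (7) to $F_j=\Psi(W_j)$. For an independent copy $W_1'$ of $W_1$, it gives
$$\mathbb E\rho(W_1,W_1')^2\le8\,\mathbb E_{Q_0}\varphi.$$
Choose a value $\bar W$ of $W_1'$ for which this bound holds. The triangle inequality gives $\mathbb E\rho(W_j,\bar W)^2\le18\,\mathbb E_{Q_0}\varphi$ for every $j$. By Markov's inequality, $Q_0(B_j)\le73\,\mathbb E_{Q_0}\varphi$.

*Step 3: no single unit notices the burst.* Unit $j$'s observations under $Q_s$ and $Q_0$ differ only by a shift of $\sigma s$ in at most $m$ Gaussian inputs. Since $\sigma^2m\le r^2$, Lemma 2 gives $Q_s(B_j)\le3Q_0(B_j)+T^{-4}$. A union bound and (6) complete the proof. ∎

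*Proof of Theorem 2.* We measure losses relative to the zero predictor. Given the past and $s$,
$$\mathbb E\big[\ell_t(w^t)-\ell_t(0)\big]\ge\frac{\nu^2}6\sum_i(w_i^t-w_{i+1}^t)^2-\frac{\sigma s}3\sum_jw_j^t.$$
Sum over a block and average over $s$. In the last term we may replace $W_j$ by $W_j-\bar W$, because the contributions of $\bar W$ for $s=\pm1$ cancel. The quantity $\sum_j\|W_j-\bar W\|_1$ is always at most $12m$. Outside the event of Lemma 3, it is at most $\frac32r\sqrt m$. So the expected relative loss of the block is at least
$$(1-q)\frac{\nu^2}6\,\mathbb E_{P_0}\mathcal E-\frac{qr^2}{16}-\theta\epsilon,\qquad\theta:=\frac{Cq\sqrt m}r.$$
Suppose that $q\le\frac12$ and $\theta\le\nu^2/12$. Then the first term absorbs the disagreement part of $\theta\epsilon$. Also, the probability of a meeting under $P_0$ is at most twice its probability when $s$ is random. Let $k$ be the expected number of meetings. Summing over blocks and using $nq=m$, the learner's expected relative loss is at least $-mr^2/16-\theta(2k+1)$.

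Let $S$ be the sum of the values $s$ over all blocks. Then $\mathbb ES^2=m$ and $\mathbb ES^4\le4m^2$, so Hölder's inequality gives $\mathbb E|S|\ge\sqrt m/2$. The comparator $\operatorname{sign}(S)(1,1,1)$ has expected relative loss
$$2\sigma^2m^2-\sigma m\,\mathbb E|S|\le\frac{mr^2}{32}-\frac{mr}{16}.$$
Since $r\le\frac13$, we obtain
$$\mathbb ER_T\ge\frac{rm}{32}-\theta(2k+1).\tag{8}$$

Take $m=\lfloor c_1(r^2T/\bar K)^{2/3}\rfloor$ for a small constant $c_1$. If $m=0$, the claimed bound is negative for small $c$, and the sequence with no active units suffices. Otherwise $q\le2m^2/T\le\frac12$. Using $\bar K\ge T^{2/5}$ for the first inequality,
$$\theta\le2Cc_1^{5/2}r^{7/3}\le\nu^2/12,\qquad\theta\bar K\le2Cc_1^{3/2}\,rm.$$
Illegal data add at most $T\cdot T^{-4}$ to $k$, so $2k+1\le5\bar K$. Thus (8) gives $\mathbb ER_T\ge rm/64$ when $c_1$ is small.

Finally, $\mathbb ER_T^2=O(T^2)$. By Cauchy–Schwarz, illegal data contribute $O(1/T)$ to $\mathbb ER_T$. Some legal sequence therefore satisfies the stated bound. ∎

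### 4.2 Random meetings

The exponent $2/3$ in Theorem 2 is exact.

**Theorem 3 (oblivious upper bound).** *For every layer and every $1\le K\le T$, there is a local rule with budget $K$ such that, on every fixed sequence,*
$$\mathbb ER_T=O\big((T/K)^{2/3}\log^3T\big).$$

The rule estimates the leader $z_t$ by sampling its increments at all time scales. Small increments are estimated without bias. Large increments are left to local correction, whose cost is paid by the negative term in Lemma 1.

Pad $T$ to a power of two with inactive rounds, and let $m\le T$ be a power of two. Below, *intervals* are the dyadic intervals of lengths $m,2m,\dots,T$. They form a binary tree with $J=1+\log_2(T/m)$ levels, whose leaves are the cells.

We use the coin-betting algorithm of Orabona and Pál [11, Corollary 5]. Given $\epsilon>0$ and gradients $g_1,\dots,g_n$ of norm at most 1, its iterates $b_t$ satisfy, for every vector $c$,
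$$\sum_t\langle g_t,b_t-c\rangle\le\epsilon+\|c\|\sqrt{n\log(1+24n^2\|c\|^2/\epsilon^2)}.\tag{9}$$
The next lemma combines the summation technique of [13], [14] with the treatment of constraints in [12].

**Lemma 4 (local correction).** *Suppose each unit $j$ is told an offset $o_j^t$ before choosing $w_j^t$. There are a number $1\le\Gamma=O(\sqrt{\log T})$ and a rule without further meetings with the following property. On every run, for all vectors $c_I$ of norm at most $7\sqrt N$ such that $v^t=o^t+\sum_{I\ni t}c_I\in\mathcal H$ for all $t$,*
$$\sum_t\ell_t(w^t)\le\sum_t\ell_t(v^t)+O(1)+\Gamma\sum_I\sqrt{|I|}\,\|c_I\|.$$

*Proof.* Unit $j$ runs one coin-betting learner on each interval, with $\epsilon=1/T$. Let $\tilde w$ be $o_j^t$ plus the iterates of the learners whose intervals contain $t$. The unit plays the projection $w$ of $\tilde w$ onto $\mathcal H_j$.

Let $g=\delta^tx_j^t$. Let $\omega$ be the unit vector along $\tilde w-w$, or zero if $\tilde w=w$. The learners receive $\tilde g=g+\|g\|\omega$, divided by the bound $4N+2$ on its norm. For $v\in\mathcal H_j$ we have $\langle\omega,w-v\rangle\ge0$ and $\langle\tilde g,\tilde w-w\rangle\ge0$. Hence $\langle g,w-v\rangle\le\langle\tilde g,\tilde w-v\rangle$. Take $v=v_j^t$, so that the offsets cancel. The result follows from convexity of $\ell_t$ and from (9), summed over units and over the at most $2T$ intervals. ∎

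Set $\kappa=10J\Gamma$. Call $I$ **heavy** if $e_I>\kappa^2|I|/m$, and **light** otherwise. Since $e_I\ge m\|\Delta_I\|^2$,
$$\|\Delta_I\|\le\frac{\kappa\sqrt{|I|}}m\ \text{ if $I$ is light},\qquad\sqrt{|I|}\,\|\Delta_I\|\le\frac{e_I}\kappa\ \text{ if $I$ is heavy}.\tag{10}$$
For a left child $I$, let $I^+$ be its right sibling. Let $\mathcal P_t$ be the set of left children with $t\in I^+$, and let $\bar t$ be the start of the cell containing $t$. The intervals in $\mathcal P_t$ partition $[0,\bar t)$, so $z_{\bar t}=\sum_{I\in\mathcal P_t}\Delta_I$.

> **Algorithm 1: Random Meetings.**
> 1. For each left child $I$, draw an independent shared coin $\chi_I\in\{0,1\}$ with mean $p_I=\min\{1,J\kappa\sqrt{|I|}/m\}$.
> 2. If $\chi_I=1$, meet at the start of $I^+$ and compute $\Delta_I$ and $e_I$.
> 3. Run the rule of Lemma 4 with offsets $o^t=\sum_{I\in\mathcal P_t\text{ light}}(\chi_I/p_I)\Delta_I$.

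*Proof of Theorem 3.* The expected number of meetings is at most $\sum_Ip_I\le4J\kappa Tm^{-3/2}$. This is at most $K$ for some $m=O((T/K)^{2/3}\log^{5/3}T)$. It suffices to prove $\mathbb ER_T=O(m\log T)$. If $m>T$ is required, playing zero already achieves this.

The sequence is fixed, so the leaders and the heavy intervals do not depend on the coins. Let $M_\lambda$ be the sum of $e_I$ over the heavy intervals at level $\lambda$, and let $M=\sum_\lambda M_\lambda$.

*Step 1: a comparator that profits from heavy intervals.* Let $u_\lambda^t=z_b$ if $t$ lies in a heavy interval $[a,b)$ at level $\lambda$. Otherwise let $u_\lambda^t=z_{\bar t}$. Apply both parts of Lemma 1 to the partition formed by these heavy intervals and the remaining cells. This gives $\sum_t\ell_t(u_\lambda^t)\le L^*+O(m\log T)-M_\lambda/2$. By convexity, the average $u^t=\frac1J\sum_\lambda u_\lambda^t\in\mathcal U$ satisfies
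$$\sum_t\ell_t(u^t)\le L^*+O(m\log T)-\frac M{2J}.\tag{11}$$

For a left child $I=[a,b)$, put $\tau_I=\operatorname{tr}(A_a^{-1}X_{I^+})$ and $\xi_I=(\chi_I/p_I-1)\Delta_I$. Define
$$v^t=u^t+\sum_{I\in\mathcal P_t\text{ light},\ \tau_I\le1}\xi_I.$$
If $p_I=1$ then $\xi_I=0$. Otherwise (10) gives $\|\xi_I\|\le1/J$ for light $I$. Therefore $v^t\in\mathcal H$. Moreover,
$$v^t-o^t=(u^t-z_{\bar t})+\sum_{I\in\mathcal P_t\text{ heavy}}\Delta_I-\sum_{I\in\mathcal P_t\text{ light},\ \tau_I>1}\xi_I.\tag{12}$$
We write each term of (12) in the form $\sum_{I\ni t}c_I$ and bound its *cost* $\sum_I\sqrt{|I|}\|c_I\|$.

*Step 2: heavy intervals pay for themselves.* The second term of (12) places $\Delta_I$ on $I^+$. By (10), its cost is at most $M/\kappa$.

For the first term, let $I=[a,b)$ be heavy at level $\lambda$ and let $t\in I$. Then $[\bar t,b)$ is the disjoint union of the cell containing $t$ and the right siblings of those left children $I'\subsetneq I$ that contain $t$. We can thus represent $z_b-z_{\bar t}$ on $I$ by placing each cell's increment on that cell, and each right sibling's increment on its left sibling. The cost is at most $2\sum_{I'\subseteq I}\sqrt{|I'|}\|\Delta_{I'}\|$.

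By (10), the light $I'$ contribute at most $2J\kappa|I|/m\le2Je_I/\kappa$. The heavy $I'$ contribute at most $2M/\kappa$ in total over all $I$ at level $\lambda$. So $u_\lambda^t-z_{\bar t}$ costs at most $(2JM_\lambda+2M)/\kappa$, and the average over levels costs at most $4M/\kappa$.

The first two terms of (12) therefore add at most $5\Gamma M/\kappa=M/(2J)$ in Lemma 4. This cancels the last term of (11).

*Step 3: the noise is affordable.* Let $I$ be a light left child with $p_I<1$, so that $\kappa\sqrt{|I|}<m/J$.

Suppose $\tau_I\le1$. The $\xi_I$ are independent and centered, and the losses are quadratic. So $\xi_I$ raises $\mathbb E\sum_t\ell_t(v^t)$ above $\sum_t\ell_t(u^t)$ by at most
$$\frac{\|\Delta_I\|_{X_{I^+}}^2}{p_I}\le\frac{\tau_Ie_I}{p_I}\le\frac{\tau_I\kappa\sqrt{|I|}}J\le\frac{\tau_Im}{J^2}.$$
Suppose $\tau_I>1$. The third term of (12) places $-\xi_I$ on $I^+$. Its expected contribution in Lemma 4 is at most
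$$2\Gamma\sqrt{|I|}\,\|\Delta_I\|\le2\Gamma\kappa|I|/m\le m/J^2.$$

In both cases the contribution is at most $(m/J^2)\min\{1,\tau_I\}$. If $[a,b')$ is the parent of $I$, then
$$\min\{1,\tau_I\}\le2\log(1+\tau_I)\le2\log(\det A_{b'}/\det A_a).$$
These bounds telescope within each level, so the total is $O(m\log T)$.

Every increment has norm at most $2\sqrt N$. The three terms of (12) thus contribute at most $4\sqrt N$, $2\sqrt N$ and $1$ to the norm of each $c_I$. Lemma 4 applies and gives $\mathbb ER_T=O(m\log T)$. ∎

### 4.3 Meetings at a price

Signalling through the error is paid for in loss. If meetings are paid for in the same way, both minimax rates are determined.

**Corollary 1 (the price of locality).** *Let $N\ge3$. Remove the budget, and charge one unit of loss for each meeting. The minimax expected regret, including charges, is $\Theta(\sqrt T)$ against adaptive environments and $\tilde\Theta(T^{2/5})$ against oblivious ones.*

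*Proof.* For the upper bounds, use Proposition 1, and Theorem 3 with $K=T^{2/5}$. For the lower bounds, keep any extra units inactive and any extra input coordinates zero. Use the parameters for $K=0$ in (5) and (8). Neither inequality uses the budget, and in both the coefficient of $k$ has absolute value at most 1. Adding the expected charge $k$ gives the claims. ∎

## 5 Conclusion

Guarantees for units do transfer to a convex layer at the rate $\sqrt T$, because linearized regrets add. Faster rates depend on curvature shared between units, and the backpropagated error does not convey it cheaply enough. The failure appears with two weights, and no amount of local computation repairs it. Against a fixed sequence, randomly timed global steps improve on the adaptive rate by a polynomial factor. It remains open whether the units can reach the exponent $2/5$ with no meetings at all.
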